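# Edge Theorems for Convex Performance Criteria and the Approximability of Time-Domain $Q$-Filter Tuning under Affine Plant Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

When the numerator and denominator of a robustly stable scalar transfer function depend affinely on parameters in a box, the worst-case $H_\infty$ norm occurs on an edge. This paper determines which other criteria share that property. For convex criteria satisfying a Lipschitz condition, the worst case always occurs on a face of dimension at most $d$ if and only if the criterion is a supremum of affine functionals of order at most $d+1$. In the scalar case, the order counts the interpolation points on which a functional depends. The $L_1$, $L_2$, and $L_\infty$ norms of the impulse response fail this condition for every $d$. For scalar families of order $n$, edges nevertheless determine their worst cases within factors of order $n$, $\sqrt n$, and $n$, respectively. These orders are sharp and independent of the number of parameters. For single-input/single-output disturbance observers with rational data and a positive optimal value, a polynomial-time algorithm selects the $Q$-filter time constant within the same factors of the optimal nominal-response recovery. Unless P = NP, no polynomial-time algorithm improves any of the three exponents. The hardness result uses one fixed nominal model, controller, and filter shape, with the plant family and weight as input.

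## 1. Introduction

A disturbance observer (DOB) is added to a feedback loop so that an uncertain plant responds as its nominal model would (Shim and Jo, 2009). Non-minimum-phase plants restrict the bandwidth of the $Q$-filter, and the time constant $\tau$ must then be chosen by optimization. Kim and Chen (2026) gave a finite algebraic solution for single-input/single-output (SISO) plants with affine uncertainty when the mismatch is measured in $H_\infty$. Their central step replaces the uncertainty box by finitely many edges.

Recovery requirements are often stated in the time domain, as bounds on the energy or the peak of the mismatch. Edge reductions are classical for stability and frequency response (Bartlett, Hollot, and Huang, 1988; Fu, 1990; Dahleh, Tesi, and Vicino, 1993). Examples show that vertex and segment tests can fail for step responses (Bartlett, Tesi, and Vicino, 1992). Such examples do not say which criteria admit a reduction, how much is lost when it fails, or whether another efficient method could do better.

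The contributions are the following. Set $\kappa_1=\kappa_\infty=1$ and $\kappa_2=1/2$.

1. Among convex criteria with the Lipschitz property of Section 2.2, those that reduce to faces of dimension $d$ are characterized for every $d$ (Theorem 1). The theorem covers transfer matrices with affine left factors. For the $H_\infty$ norm with $m$ outputs, the exact face dimension is $2m-1$.
2. For scalar affine families of order $n$ and $q\in\{1,2,\infty\}$, the worst-case $L_q$ norm of the impulse response is at most $6n^{\kappa_q}$ times its maximum on the edges. Faces of any fixed dimension lose the same power of $n$. For $q=2$ and $1\le d\le n$, the largest loss on $d$-dimensional faces is of exact order $\sqrt{n/d}$ (Theorems 2 and 4).
3. For a SISO DOB with rational data and a positive optimal value, a robustly stabilizing time constant within a factor $12n^{\kappa_q}$ of optimal is computable in polynomial time (Theorem 3).
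4. Unless P = NP, no polynomial-time algorithm achieves the factor $n^{\kappa_q-\epsilon}$ for any $\epsilon>0$, although only one scalar is being tuned (Theorem 5).

The sufficiency half of Theorem 1 develops the dimension count used in classical edge and face theorems (Bartlett et al., 1988; Cobb and DeMarco, 1989). The upper bounds for $q=1$ and $q=\infty$ combine it with inequalities of Boyd and Doyle (1987) and Spijker (1991). The hardness proof reduces from the problem of satisfying as many linear equations as possible. Feige and Reichman (2006) proved nearly linear inapproximability for that problem under randomized reductions, and Lemma 4 is a deterministic version of their amplification. Unlike the hardness of general $\mu$ analysis (Braatz, Young, Doyle, and Morari, 1994), the hardness here occurs in a class whose robust stability is decidable in polynomial time.

## 2. DOB model and time-domain tuning objective

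### 2.1 Plant family and recovery channel

Normalize the uncertainty box to $\Theta=[-1,1]^p$. Let $\Theta^{(d)}$ be the union of its faces of dimension at most $d$. Write $s=\sigma+\mathrm j\omega$ and $\mathbb C_+=\{\sigma>0\}$.

The plant is $P=N/D$, where the polynomials $N$ and $D$ are affine in $\theta\in\Theta$. The nominal model, controller, weight, and filter are
$$
P_{\rm n}=\frac{N_{\rm n}}{D_{\rm n}},\qquad C=\frac{N_C}{D_C},\qquad W=\frac{N_W}{D_W},\qquad Q(s;\tau)=\overline Q(\tau s)=\frac{N_Q}{D_Q}.
$$
Without disturbances, the loop is $y=Pu$ and $u=C(r-y)-Q(P_{\rm n}^{-1}y-u)$. Define
$$
\chi_{\rm n}=D_{\rm n}D_C+N_{\rm n}N_C,\qquad \Delta_P=ND_{\rm n}-N_{\rm n}D,
$$
$$
\delta=ND_Q\chi_{\rm n}-D_C(D_Q-N_Q)\Delta_P. \tag{1}
$$
Kim and Chen (2026) factor the weighted difference between the actual and nominal reference responses as
$$
Z(s;\tau,\theta)=\frac BA,\qquad B=N_WN_{\rm n}N_CD_C(D_Q-N_Q)\Delta_P,\qquad A=D_W\chi_{\rm n}\delta. \tag{2}
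$$
Both $A$ and $B$ are affine in $\theta$. The robust-stability domain $\mathcal R_{\rm stab}$ consists of the $\tau>0$ for which the characteristic polynomial $\delta$ is Hurwitz throughout $\Theta$.

**Assumption 1 (Standing conditions).**

- (A1) The loop is well posed, $Q$ and $QP_{\rm n}^{-1}$ are stable and proper, $\overline Q(0)=1$, and $\chi_{\rm n}$ and $D_W$ are Hurwitz.
- (A2) On $(0,\infty)\times\Theta$, the polynomial $A$ has a fixed degree $n$, and $\deg_sB<n$.
- (A3) The data are given as lists of rational coefficients, and $\mathcal R_{\rm stab}\ne\emptyset$.

Let $z$ be the impulse response of $Z$. Throughout, $q\in\{1,2,\infty\}$, $q'$ is the conjugate exponent, and $\kappa=\kappa_q$. The objective is
$$
J_q(\tau)=\max_{\theta\in\Theta}\|z(\cdot;\tau,\theta)\|_{L_q},\qquad J_q^\star=\inf_{\tau\in\mathcal R_{\rm stab}}J_q(\tau). \tag{3}
$$
Thus $J_1$ is the worst-case peak-to-peak gain of the recovery channel, and $J_2$ is its worst-case $H_2$ norm. When $W$ is the Laplace transform of the reference, $J_\infty$ is the largest deviation of the output from the nominal output.

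### 2.2 Affine families and performance criteria

Let $\mathcal S$ be the ring of stable proper real-rational functions. Let $\mathcal X$ be the space of strictly proper $m\times m'$ matrices over $\mathcal S$. An *affine family* is
$$
G_\theta=a_\theta^{-1}b_\theta,\qquad\theta\in\Theta,
$$
where $a_\theta\in\mathcal S^{m\times m}$ and $b_\theta\in\mathcal X$ are affine in $\theta$, and every $a_\theta$ is invertible over $\mathcal S$.

A *scalar family of order $n$* is a quotient $B/A$ of real polynomials affine in $\theta$, with $A$ Hurwitz of degree $n$ and $\deg B<n$ throughout $\Theta$. Division of both polynomials by $(s+1)^n$ makes it an affine family. The channel (2) is such a family for each $\tau\in\mathcal R_{\rm stab}$.

A *criterion* is a convex function $\Phi:\mathcal X\to\mathbb R$ satisfying
$$
|\Phi(G)-\Phi(\widetilde G)|\le\|G-\widetilde G\|_*
$$
for some seminorm with the following property. For every $n$, the value $\|B/A\|_*$ is continuous in the coefficients of the monic Hurwitz polynomial $A$ of degree $n$ and the polynomial matrix $B$ of lower degree. Examples are the $H_\infty$ norm, the Hankel norm, the three norms in (3), and the supremum of the step response.

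The members of an affine family have denominators of fixed degree with continuously varying coefficients. Hence $\theta\mapsto G_\theta$ is continuous for $\|\cdot\|_*$.

## 3. Face reduction of worst-case performance

### 3.1 Functionals of finite order

For a real linear functional $\ell$ on $\mathcal X$, define
$$
\mathcal N_\ell=\{V\in\mathcal X:\ \ell(UV)=0\ \text{for all }U\in\mathcal S^{m\times m}\},\qquad \operatorname{ord}\ell=\dim_{\mathbb R}(\mathcal X/\mathcal N_\ell).
$$

**Proposition 1 (Scalar functionals).** *Let $m=m'=1$. Then $\operatorname{ord}\ell\le r$ if and only if $\ell(G)$ depends only on the Hermite interpolation data of $(s+1)G$ on a conjugation-invariant multiset of at most $r$ points of $\overline{\mathbb C}_+\cup\{\infty\}$.*

*Proof.* Multiplication by $s+1$ identifies $\mathcal X$ with $\mathcal S$, and $\mathcal N_\ell$ with the largest ideal on which $\ell$ vanishes. The ring $\mathcal S$ is a principal ideal domain (Vidyasagar, 1985). A nonzero ideal consists of the functions that vanish, with multiplicity, at the zeros of its generator in $\overline{\mathbb C}_+\cup\{\infty\}$. Its real codimension is the number of those zeros. ∎

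For example, $G\mapsto\operatorname{Re}(cG(s_0))$ has order at most two.

**Lemma 1 (Face reduction for one functional).** *If $\operatorname{ord}\ell\le d+1$, then $\ell(G_\theta)$ attains its maximum on $\Theta^{(d)}$ for every affine family.*

*Proof.* Assume $\ell\neq0$. The functional descends to the finite-dimensional space $\mathcal M=\mathcal X/\mathcal N_\ell$. Left multiplication by $a_\theta$ acts invertibly on $\mathcal M$, so the class $x(\theta)=a_\theta^{-1}[b_\theta]$ of $G_\theta$ is smooth in $\theta$.

Choose a face of least dimension that contains a maximizer $\theta^*$. Then $\theta^*$ lies in its relative interior. For directions $h$ parallel to the face, define the linear map
$$
Th=[b_{\theta^*+h}-b_{\theta^*}]-(a_{\theta^*+h}-a_{\theta^*})\,x(\theta^*)\in\mathcal M .
$$
Whenever $\theta^*+h\in\Theta$,
$$
x(\theta^*+h)-x(\theta^*)=a_{\theta^*+h}^{-1}Th .
$$
If $Th=0$ for some $h\ne0$, moving along $h$ gives a maximizer on a smaller face. Hence $T$ is injective. Stationarity gives $\ell(a_{\theta^*}^{-1}Th)=0$ for all $h$, so $T$ is not surjective. The face therefore has dimension at most $\dim\mathcal M-1\le d$. ∎

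### 3.2 Characterization of exact face reduction

**Theorem 1 (Criteria with a face theorem).** *For a criterion $\Phi$ and an integer $d\ge0$, the following statements are equivalent.*

1. *For every $p$ and every affine family, $\max_\Theta\Phi(G_\theta)=\max_{\Theta^{(d)}}\Phi(G_\theta)$.*
2. *This equality holds for every affine family with $p=d+1$.*
3. *$\Phi=\sup_i(\ell_i+c_i)$ for some constants $c_i$ and linear functionals $\ell_i$ of order at most $d+1$.*

*Proof.* Lemma 1 gives (3)$\Rightarrow$(1), and (1)$\Rightarrow$(2) is immediate. Assume (2).

Let $X$ be the completion of $\mathcal X$ modulo the kernel of $\|\cdot\|_*$. Elements with rational coefficients are dense, so $X$ is a separable Banach space. The criterion extends to a convex $1$-Lipschitz function on $X$. By Mazur's theorem, a continuous convex function on a separable Banach space is Gâteaux differentiable on a dense set (Phelps, 1993).

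If $\ell$ is the derivative at such a point $x$, then
$$
\Phi(G)-2\|G-x\|_*\le\Phi(x)+\ell(G-x)\le\Phi(G).
$$
Thus $\Phi$ is the supremum of these tangent functions. It remains to prove that every such $\ell$ has order at most $d+1$.

Suppose that $\operatorname{ord}\ell\ge d+2$. The functionals $V\mapsto\ell(UV)$ then span a space of dimension at least $d+2$, which contains $\ell\ne0$. Choose $U_0=I,U_1,\dots,U_{d+1}$ giving independent functionals. There are $V_1,\dots,V_{d+1}\in\mathcal X$ such that
$$
\ell(U_iV_k)=\begin{cases}1,&i=k,\\0,&i\ne k,\end{cases}\qquad 0\le i\le d+1 .
$$
For $\theta\in[-1,1]^{d+1}$ and small $t>0$, put
$$
U_\theta=\sum_{k=1}^{d+1}\theta_kU_k,\qquad V_\theta=\sum_{k=1}^{d+1}\theta_kV_k,\qquad H_\theta=t(I+tU_\theta)^{-1}V_\theta .
$$
The inverse is stable by the small-gain theorem, and
$$
H_\theta=tV_\theta-t^2U_\theta V_\theta+t^3U_\theta^2(I+tU_\theta)^{-1}V_\theta .
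$$
The coefficient of $t^3$ has bounded seminorm, by continuity and compactness. Hence $\ell(H_\theta)=-t^2\sum_k\theta_k^2+O(t^3)$ uniformly in $\theta$. Fix $t$ so that $\ell(H_\theta)\le-t^2/2$ on the boundary $\Theta^{(d)}$.

Difference quotients of a Lipschitz function converge to its Gâteaux derivative uniformly on compact sets of directions. The set $\{H_\theta\}$ is compact in $X$. For some $\varepsilon>0$, therefore,
$$
\Phi(x+\varepsilon H_\theta)\le\Phi(x)-\varepsilon t^2/4\qquad(\theta\in\Theta^{(d)}).
$$
Choose $G\in\mathcal X$ with $\|G-x\|_*<\varepsilon t^2/8$. Then
$$
G+\varepsilon H_\theta=(I+tU_\theta)^{-1}\bigl((I+tU_\theta)G+\varepsilon tV_\theta\bigr)
$$
is an affine family on which $\Phi$ is larger at $\theta=0$ than anywhere on $\Theta^{(d)}$. This contradicts (2). ∎

By Proposition 1, a scalar criterion has an edge theorem exactly when it is a supremum of affine tests of three kinds: the value at one complex point, the values at two real points, or the value and derivative at one real point. Here infinity counts as a real point.

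**Corollary 1 (Multivariable $H_\infty$ norm).** *For affine families with $m$ outputs, the least face dimension that always captures the worst-case $H_\infty$ norm is $2m-1$.*

*Proof.* The norm is the supremum of $\operatorname{Re}u^*G(\mathrm j\omega)v$ over frequencies and unit vectors. Each functional has order at most $2m$, because $V(\mathrm j\omega)v=0$ implies $V\in\mathcal N_\ell$.

Conversely, consider the matrix whose only nonzero entry is $G_{11}=s/(s^2+s+1)$. Its gain peaks only at $\omega=\pm1$. The norm is Gâteaux differentiable there, with derivative $\ell(V)=\operatorname{Re}V_{11}(\mathrm j)$. This functional has order $2m$, since $\mathcal N_\ell$ consists of the matrices whose first column vanishes at $\mathrm j$. The proof of Theorem 1 excludes every $d\le2m-2$. ∎

### 3.3 Approximate reduction of time-domain norms

For a stable strictly proper scalar $Y$ with impulse response $y$, define
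$$
K_q(Y)=\sup_{s\in\mathbb C_+}w_q(\sigma)|Y(s)|,\qquad w_1=1,\quad w_2=\sqrt{2\sigma},\quad w_\infty=\sigma .
$$
Each $K_q$ is a supremum of functionals of order at most two.

**Lemma 2 (Comparison with point evaluations).** *Let $Y=B/A$, where $A$ is Hurwitz of degree $n$ and $\deg B<n$. Then*
$$
K_q(Y)\le\|y\|_{L_q}\le6n^{\kappa}K_q(Y).
$$
*For $q=2$, the bound $\|y\|_{L_2}^2\le32nK_2(Y)^2$ holds, also for complex coefficients.*

*Proof.* The left inequality is Hölder's inequality, since $1/w_q=\|e^{-\sigma t}\|_{L_{q'}}$.

For $q=1$, the norm is at most twice the sum of the Hankel singular values (Boyd and Doyle, 1987; Glover, Curtain, and Partington, 1988). Hence it is at most $2nK_1(Y)$.

For $q=\infty$, follow LeVeque and Trefethen (1984). Spijker (1991) proved that $\int|Y'|\,|ds|\le2\pi n\sup|Y|$ on any circle or line free of poles, for rational $Y$ of degree at most $n$. Laplace inversion of $Y'$ on the line $\sigma=1/t$ gives
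$$
|y(t)|\le\frac e{2\pi t}\int_{\mathbb R}|Y'(1/t+\mathrm j\omega)|\,d\omega\le e\,nK_\infty(Y).
$$

For $q=2$, the proof uses an area estimate of the type introduced by Dyn'kin (1997); see Baranov and Zarouf (2013) for related inequalities. Write $A^\sharp(s)=\overline{A(-\bar s)}$, and define $B^\sharp$ likewise. Put $\mathcal B=A^\sharp/A$ and $\widetilde Y=B^\sharp/A$. Then $\mathcal B$ is a Blaschke product of degree $n$, and $\overline Y=\widetilde Y\,\overline{\mathcal B}$ on the imaginary axis.

The function $\Psi=Y\widetilde Y\,\overline{\mathcal B}\,(2-|\mathcal B|^2)$ equals $|Y|^2$ on that axis and is $O(|s|^{-2})$. It satisfies
$$
\partial_{\bar s}\Psi=2Y\widetilde Y\,\overline{\mathcal B'}\,(1-|\mathcal B|^2).
$$
Green's theorem on $\mathbb C_+$ and the Cauchy–Schwarz inequality give
$$
\pi\|y\|_{L_2}^2\le2\left(\iint\sigma|\widetilde Y\mathcal B'|^2\right)^{1/2}\left(\iint\frac{|Y|^2(1-|\mathcal B|^2)^2}{\sigma}\right)^{1/2}. \tag{4}
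$$
By Plancherel's theorem, $\iint\sigma|G'|^2=\frac\pi2\|G\|_{H_2}^2$ for $G\in H_2$. Since $\widetilde Y\mathcal B'=(\widetilde Y\mathcal B)'-\widetilde Y'\mathcal B$, the first square root in (4) is at most $\sqrt{2\pi}\|y\|_{L_2}$.

Hardy's inequality in $\sigma$, followed by the $n$-to-one substitution $\mathcal B$, gives
$$
\iint\frac{(1-|\mathcal B|^2)^2}{\sigma^2}\le16\iint|\mathcal B|^2|\mathcal B'|^2=8\pi n .
$$
Since $|Y|^2\le K_2(Y)^2/(2\sigma)$, the second square root is at most $\sqrt{4\pi n}\,K_2(Y)$. Substitution in (4) proves the claim. ∎

For $1\le d\le n$, let $\varrho_q(n,d)$ be the least constant such that
$$
\max_\Theta\|g_\theta\|_{L_q}\le\varrho_q(n,d)\max_{\Theta^{(d)}}\|g_\theta\|_{L_q}
$$
for all scalar families of order at most $n$, with any number of parameters. Here $g_\theta$ is the impulse response of $G_\theta$.

**Theorem 2 (Approximate edge and face reduction).** *For $1\le d\le n$,*
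$$
\varrho_q(n,d)\le6n^\kappa,\qquad\varrho_2(n,d)\le12\sqrt{n/d}.
$$

*Proof.* By Lemma 1, $K_q(G_\theta)$ is maximized on an edge. Lemma 2 then gives the first bound.

For the second, use the greedy expansion of Qian and Wang (2011). Fix $\theta$, put $Y_0=G_\theta=B/A$, and let $r=\lfloor(d+1)/2\rfloor$. For $k=1,\dots,r$, choose $\lambda_k\in\mathbb C_+$ attaining $K_2(Y_{k-1})$ and set
$$
Y_k(s)=\frac{s+\bar\lambda_k}{s-\lambda_k}\left(Y_{k-1}(s)-\frac{2\operatorname{Re}\lambda_k\,Y_{k-1}(\lambda_k)}{s+\bar\lambda_k}\right).
$$
The bracket vanishes at $\lambda_k$, so $Y_k$ is again strictly proper with denominator $A$. The subtracted term is an orthogonal projection, and the prefactor has modulus one on the axis. By Lemma 2,
$$
\|Y_k\|_{H_2}^2=\|Y_{k-1}\|_{H_2}^2-K_2(Y_{k-1})^2\le\Bigl(1-\frac1{32n}\Bigr)\|Y_{k-1}\|_{H_2}^2 .
$$
Unwinding the recursion shows that $Y_0$ is within $\|Y_r\|_{H_2}$ of a strictly proper function with denominator $\prod_k(s+\bar\lambda_k)$.

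Let $\mathcal V$ be the space of real signals whose transforms are strictly proper with denominator $\prod_k(s+\lambda_k)(s+\bar\lambda_k)$. Taking real parts of signals shows that $g_\theta$ is within $\|Y_r\|_{H_2}$ of $\mathcal V$. Its projection onto $\mathcal V$ therefore retains at least the fraction
$$
1-e^{-r/(32n)}\ge\frac d{128n}
$$
of its energy. Pairing with the normalized projection is a functional of norm one. By Proposition 1, its order is at most $2r\le d+1$. Lemma 1 now gives $\varrho_2(n,d)\le\sqrt{128n/d}$. ∎

## 4. Polynomial-time selection of the time constant

**Input.** The DOB data of Assumption 1 and $q\in\{1,2,\infty\}$.

**Output.** A two-sided estimate of $J_q^\star$ and, when $J_q^\star>0$, a time constant with a guaranteed performance ratio.

Define
$$
\Gamma_q(\tau)=\max_{\theta\in\Theta}K_q\bigl(Z(\cdot;\tau,\theta)\bigr),\qquad\Gamma_q^\star=\inf_{\mathcal R_{\rm stab}}\Gamma_q .
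$$
For $q=1$, this is the $H_\infty$ objective of Kim and Chen (2026).

**Theorem 3 (Approximate global tuning).** *Under Assumption 1,*
$$
\Gamma_q^\star\le J_q^\star\le6n^\kappa\Gamma_q^\star,
$$
*and the real algebraic number $\Gamma_q^\star$ is computable in time polynomial in the bit length of the input. If $J_q^\star>0$, a real algebraic $\tau\in\mathcal R_{\rm stab}$ with $J_q(\tau)\le12n^\kappa J_q^\star$ is also computable in polynomial time.*

*Proof.* The inequalities follow from Lemma 2. The usual value-set test avoids enumerating edges. For $v_0,\dots,v_p\in\mathbb C$, separation in the plane gives
$$
\exists\theta\in\Theta:\ v_0+\sum_k\theta_kv_k=0
\iff
\forall c\in\mathbb C:\ \operatorname{Re}(cv_0)\le\sum_{k\ge1}|\operatorname{Re}(cv_k)| . \tag{5}
$$
Applied to $\delta$, (5) states that $s$ is a closed-loop pole for some plant. Applied to $B-\xi A$ with $\tau\in\mathcal R_{\rm stab}$ and $s\in\mathbb C_+$, it states that $\xi$ is a value of $Z(s;\tau,\cdot)$.

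The expressions $\operatorname{Re}(cv_k)$ are polynomials in the seven real coordinates of $(\tau,s,\xi,c)$. In a fixed number of variables, polynomials have only polynomially many realizable sign vectors. Their enumeration, quantifier elimination, and algebraic sampling all take polynomial time (Basu, Pollack, and Roy, 2006). Splitting over the sign vectors therefore removes the absolute values in (5) at polynomial cost.

The condition "$\tau\in\mathcal R_{\rm stab}$ and $\Gamma_q(\tau)\le\gamma$" requires $\tau>0$, $\gamma\ge0$, no poles in $\overline{\mathbb C}_+$, and $w_q(\sigma)^2|\xi|^2\le\gamma^2$ for all the values $\xi$ above. It is a formula of polynomial size in a fixed number of variables. Projection onto $\gamma$ yields $\Gamma_q^\star$. If this number is positive, choose a rational $\gamma\in(\Gamma_q^\star,2\Gamma_q^\star]$ of polynomial bit length and sample $\tau$ from the corresponding fiber. Then $J_q(\tau)\le6n^\kappa\gamma\le12n^\kappa J_q^\star$. ∎

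## 5. Case study: a DOB that counts satisfied linear equations

One construction proves that the exponents in Theorems 2 and 3 are sharp. Each linear equation controls the frequency of one lightly damped mode. When the equation holds, that mode coincides with a narrow resonance of the weight. The time constant determines which of two lists of equations is counted.

### 5.1 Problem data and robust-stability domain

Fix
$$
P_{\rm n}=\frac1s,\qquad C=1,\qquad\overline Q(\zeta)=\frac{3\zeta^2+2\zeta+1}{(\zeta+1)^3}. \tag{6}
$$
Then $1-\overline Q=\zeta(\zeta^2+1)/(\zeta+1)^3$. On $\overline{\mathbb C}_+$, it follows that $|1-\overline Q|\le1$ and $|\overline Q|\le2$.

Let $f_{l,i}$, for $l\in\{1,2\}$ and $1\le i\le M$, be affine functions of $\theta$ with rational coefficients and $|f_{l,i}|\le1$ on $\Theta$. Define
$$
\nu_l(\theta,\eta)=\#\{i:|f_{l,i}(\theta)|\le\eta\}.
$$
Fix a rational tolerance $\eta\in(0,1]$. In this section, $c>0$ and the constants in $O(\cdot)$ are absolute. For $k=(l,i)$, set
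$$
\Delta=\frac1{10M^2},\qquad\omega_k=l+i\Delta,\qquad\rho=\frac{\Delta^2}4,\qquad\varepsilon=\frac{\rho\eta}{3M},
$$
$$
L_0=\sum_k\frac s{s^2+\omega_k^2},\qquad L_1=1+\rho\sum_k\frac{f_k(\theta)}{s^2+\omega_k^2},\qquad F=\frac{\varepsilon L_0}{L_1+\varepsilon L_0}.
$$
The polynomial $a_F=(L_1+\varepsilon L_0)\prod_k(s^2+\omega_k^2)$ is monic of degree $4M$ and affine in $\theta$. Comparison of residues gives
$$
\frac1{F(\mathrm j\omega_k)}=1-\mathrm j\,\frac{\rho f_k(\theta)}{\varepsilon\omega_k}. \tag{7}
$$
Thus $F(\mathrm j\omega_k)=1$ if $f_k(\theta)=0$, and $|F(\mathrm j\omega_k)|\le1/M$ if $|f_k(\theta)|>\eta$.

**Lemma 3 (Uniform bounds).** *There is an absolute positive integer $c_*$ such that, for every $\theta\in\Theta$, the polynomial $a_F$ is Hurwitz and*
$$
|F|\le1,\qquad|F'|\le\varepsilon^{-c_*}\qquad\text{on }\overline{\mathbb C}_+ .
$$

*Proof.* On the imaginary axis, $L_1$ is real and $L_0$ is imaginary. Take $\omega\ge0$ and put $x_k=\omega_k^2-\omega^2$. Distinct $x_k$ differ by at least $2\Delta$. There are two cases.

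- If all $|x_k|\ge\Delta/(8M)$, then $|L_1-1|\le16M^2\rho/\Delta<1/2$. Hence $|L_1+\varepsilon L_0|\ge1/2$.
- If $|x_k|<\Delta/(8M)$ for some $k$, then $\omega\ge1/2$ and $|x_k\sum_{k'\ne k}x_{k'}^{-1}|\le1/4$. Hence $|x_k(L_1+\varepsilon L_0)|\ge\varepsilon|x_kL_0|\ge3\varepsilon/8$.

So $a_F$ has no imaginary root. This remains true when all $f_k$ are scaled continuously to zero. At zero, $\operatorname{Re}L_0>0$ excludes roots in $\mathbb C_+$. Since $a_F$ is monic, it is Hurwitz throughout the deformation.

On the axis, $|F|\le1$. In the second case above, multiply the numerator and denominator of $F$ by $s^2+\omega_k^2$. In either case, the numerator, the denominator, and their first derivatives are then bounded by a fixed polynomial in $M$. The denominator has modulus at least $3\varepsilon/8$. Since $\varepsilon\le1/(2M)$, the quotient rule gives $|F'|\le\varepsilon^{-c_*}$ for an absolute $c_*$. The maximum principle extends both bounds to $\overline{\mathbb C}_+$. ∎

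Next define
$$
H_0(s)=-\frac{128\Lambda(s^2+1)(s^2+4)}{(s+\Lambda)^5}.
$$
For $\tau\in\{1/2,1\}$, one has $|QH_0|=O(1/\Lambda)$ on $\overline{\mathbb C}_+$, because $Q=O(1/(1+|s|))$ and $|s+\Lambda|\ge\max(|s|,\Lambda)$. Fix an absolute integer $\Lambda$ so large that this bound is at most $1/4$ and $|H_0|\le1/8$ on $|s|\le4$. Note that $H_0(\Lambda)\le-4$.

Write
$$
H=\frac F8+H_0=\frac ba,\qquad a=a_F(s+\Lambda)^5,
$$
and take the plant
$$
P=\frac{a+b}{sa-b}. \tag{8}
$$
Its numerator and denominator are monic and affine in $\theta$.

They are also coprime. The zeros of $L_0$ are imaginary, so $F$ has reduced denominator $a_F$. At $s=-1$ and $s=-\Lambda$, one has $|L_1-1|+\varepsilon|L_0|<1/2$. Hence $a$ and $b$ are coprime and $|H(-1)|\le1/4$. A common root in (8) would be a root of $\Delta_P=(s+1)b$, which these two facts exclude.

Let $\mu$ be the largest power of $1/4$ not exceeding $\Delta^3\varepsilon^{c_*}$. For $k=(l,i)$, put $\mu_k=\mu_i=2^{-i}\mu$ if $q=1$, and $\mu_k=\mu_i=\mu$ otherwise. Define
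$$
\psi_k(t)=\mu_k^{1+1/q}\,te^{-\mu_kt},\qquad v(t)=\sum_k\psi_k(t)\cos\omega_kt .
$$
The weight is $W=(s+1)V$, where the transform of $v$ is
$$
V(s)=\sum_k\frac{\mu_k^{1+1/q}}2\left[\frac1{(s+\mu_k-\mathrm j\omega_k)^2}+\frac1{(s+\mu_k+\mathrm j\omega_k)^2}\right]. \tag{9}
$$
All coefficients are rational and computable in polynomial time from the lists and $\eta$. Substitution in (1) and (2) gives
$$
\delta=(s+1)(aD_Q+bN_Q),\qquad Z=VU,\qquad U=\frac{(1-Q)H}{1+QH},\qquad n=12M+10 .
$$

**Proposition 2 (Stability domain).** *There is an absolute $\tau_0>0$ such that*
$$
\{1/2,1\}\subset\mathcal R_{\rm stab}\subset(\tau_0,\infty).
$$
*Assumption 1 holds, and $J_q^\star>0$.*

*Proof.* For $\tau\in\{1/2,1\}$, the bound $|QH|\le1/2$ holds on $\overline{\mathbb C}_+$, so $\delta$ is Hurwitz.

Choose $\tau_0$ so that $\overline Q(\tau\Lambda)\ge1/2$ for $0<\tau\le\tau_0$. For such $\tau$, the function $1+QH$ is negative at $s=\Lambda$ and tends to one at infinity. It therefore has a positive real zero. The remaining conditions of Assumption 1 follow from the displayed formulas.

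Finally, fix $\theta$ and a point $s_0\in(0,4]$ with $V(s_0)H(s_0)\ne0$. For $\tau>\tau_0$, the factor $1-\overline Q(\tau s_0)$ is bounded away from zero and $|1+QH|\le3/2$ at $s_0$. Hence $|Z(s_0)|$ is bounded away from zero, and Lemma 2 gives $J_q^\star>0$. ∎

### 5.2 Two-sided estimates of the recovery error

Put $l(\tau)=1$ for $\tau\le3/4$ and $l(\tau)=2$ for $\tau>3/4$.

**Proposition 3 (Counting property).** *For every $\theta\in\Theta$,*
$$
\|z(\cdot;l/2,\theta)\|_{L_q}\le\nu_l(\theta,\eta)^\kappa+O(1),\qquad l=1,2, \tag{10}
$$
$$
\|z(\cdot;\tau,\theta)\|_{L_q}\ge c\,\nu_{l(\tau)}(\theta,0)^\kappa-O(1),\qquad\tau\in\mathcal R_{\rm stab}. \tag{11}
$$

*Proof of (10).* Let $\tau=l/2$, let $u$ be the impulse response of $U$, and put $\gamma_k=U(\mathrm j\omega_k)$. The factor $1-Q$ vanishes at $\mathrm j(3-l)$, and $H_0$ vanishes at $\mathrm jl$. Hence $\gamma_k=O(M\Delta)$ on list $3-l$, while $|\gamma_k|\le|F(\mathrm j\omega_k)|+O(M\Delta)$ on list $l$. Since $M\Delta=O(1/M)$, (7) gives
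$$
\Bigl(\sum_k|\gamma_k|^{1/\kappa}\Bigr)^\kappa\le\nu_l(\theta,\eta)^\kappa+O(1). \tag{12}
$$
Extend $\psi_k$ by zero to negative times. It is absolutely continuous, with $\|\psi_k\|_{L_q}\le1$ and $\|\psi_k'\|_{L_q}\le\mu$. A shift by $t$ therefore changes it by at most $\mu t$ in $L_q$. Since $z=u*v$, Minkowski's inequality yields
$$
\Bigl\|z-\operatorname{Re}\sum_k\gamma_k\psi_ke^{\mathrm j\omega_kt}\Bigr\|_{L_q}\le2M\mu\,\|tu\|_{L_1}. \tag{13}
$$
The transform of $tu$ is $-U'$, which has degree at most $2n$. Lemmas 2 and 3 and the bound $|1+QH|\ge1/2$ give $\|tu\|_{L_1}=O(M\varepsilon^{-c_*})$. The right side of (13) is thus $O(M^2\Delta^3)=O(1)$.

The norm of the sum in (13) is at most the left side of (12). For $q=1$ and $q=\infty$, this is the triangle inequality. For $q=2$, the Gram matrix of the signals $\psi_ke^{\mathrm j\omega_kt}$ has diagonal entries $1/4$ and other entries of modulus at most $2\mu^3/\Delta^3$. Its norm is therefore at most one.

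*Proof of (11).* Put $l=l(\tau)$ and $\beta=1-\overline Q(\mathrm jl\tau)$. By Proposition 2, $l\tau\in[\tau_0,3/4]\cup[3/2,\infty)$. Hence $|\beta|\ge c$.

Let $i$ range over $1\le i\le M$ if $q\in\{1,2\}$, and over $|i|\le2M$ if $q=\infty$, with $\mu_i=\mu$ in the latter case. Define
$$
\varphi_i(t)=\mu_i^{1/q'}(e^{-\mu_it}-e^{-2\mu_it})e^{-\mathrm j(l+i\Delta)t}.
$$
With $s_i=\mu_i+\mathrm j(l+i\Delta)$ and $s_i'=s_i+\mu_i$,
$$
\int_0^\infty z\varphi_i\,dt=\mu_i^{1/q'}\bigl(Z(s_i)-Z(s_i')\bigr).
$$
Both points lie in the half-disc $\{\sigma\ge0,\ |s-\mathrm jl|\le1/2\}$, within $O(M\Delta)$ of its center. On this half-disc, $|QH|\le1/2$ and $U=O(1)$. The derivative of $Q$ is bounded there uniformly in $\tau$, because $\zeta\overline Q'(\zeta)$ is bounded on $\overline{\mathbb C}_+$.

For $1\le i\le M$, Lemma 3 and $H_0(\mathrm jl)=0$ therefore give, at both points,
$$
U=\beta\xi_i+O(M\Delta),\qquad\xi_i=\left(\frac8{F(\mathrm j\omega_{l,i})}+1-\beta\right)^{-1}.
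$$
By (7) and $|1-\beta|\le2$, one has $\operatorname{Re}(1/\xi_i)\ge6$. Thus $\operatorname{Re}\xi_i>0$ for all these $i$. On the set $I=\{i:f_{l,i}(\theta)=0\}$, also $|1/\xi_i|\le10$, so $\operatorname{Re}\xi_i\ge6/100$.

After multiplication by $\mu_i^{1/q'}$, the resonant term of (9) equals $1/8$ at $s_i$ and $1/18$ at $s_i'$. The other terms total $O(M\mu/\Delta^2)=O(M\Delta)$. There is no resonant term when $i\notin[1,M]$. Consequently,
$$
\int_0^\infty z\varphi_i\,dt=\begin{cases}\frac5{72}\beta\xi_i+O(M\Delta),&1\le i\le M,\\ O(M\Delta),&\text{otherwise.}\end{cases}
$$
Let $\varphi=\sum_i\alpha_i\varphi_i$, where $0\le\alpha_i\le1$ and $\alpha_i\ge1/2$ on $I$. Since $M^2\Delta=1/10$,
$$
\|z\|_{L_q}\|\varphi\|_{L_{q'}}\ge c|I|-O(1). \tag{14}
$$
Assume $I\ne\emptyset$, and choose the coefficients as follows.

- For $q=1$, let $\alpha$ be the indicator of $I$. The nonnegative envelopes $e^{-\mu_it}-e^{-2\mu_it}$ telescope when summed over $1\le i\le M$. Hence $\|\varphi\|_{L_\infty}\le1$.
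- For $q=2$, use the same $\alpha$. The Gram matrix of the $\varphi_i$ has diagonal entries $1/12$ and other entries of modulus at most $4\mu/\Delta$. Hence $\|\varphi\|_{L_2}\le\sqrt{|I|}$.
- For $q=\infty$, take $\alpha_i=1-|i|/(2M)$. The Fejér sum $\sum_i\alpha_ie^{-\mathrm ji\Delta t}$ is nonnegative, so
$$
\|\varphi\|_{L_1}\le\int_0^\infty\mu e^{-\mu t}\sum_i\alpha_ie^{-\mathrm ji\Delta t}\,dt\le1+\frac{4M\mu}\Delta\le2 .
$$

In each case, (14) gives (11). ∎

### 5.3 Sharpness of the face bounds

**Theorem 4 (Loss on faces).** *There is an absolute $c>0$ such that $\varrho_q(n,d)\ge c(n/d)^\kappa$ for $1\le d\le n$. Consequently,*
$$
c\sqrt{n/d}\le\varrho_2(n,d)\le12\sqrt{n/d},
$$
*and $\varrho_1(n,d)$ and $\varrho_\infty(n,d)$ are of exact order $n$ for each fixed $d$.*

*Proof.* Since $\varrho_q\ge1$, assume that $n/d$ exceeds a large absolute constant. Take $p=d+1$ and $M=\lfloor(n-10)/12\rfloor$. Let both lists consist of
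$$
f_i(\theta)=\frac{\sum_{k=1}^{d+1}i^{k-1}\theta_k}{\sum_{k=1}^{d+1}i^{k-1}},\qquad1\le i\le M .
$$
All of them vanish at $\theta=0$. At most $d$ vanish at any $\theta\ne0$, since the numerator is then a nonzero polynomial in $i$ of degree at most $d$. By compactness, some rational $\eta>0$ satisfies $\nu_l(\theta,\eta)\le d$ on $\Theta^{(d)}$.

At $\tau=1$, Proposition 3 gives a norm of at least $cM^\kappa-O(1)$ at the center of the box. It gives at most $d^\kappa+O(1)$ on $\Theta^{(d)}$. ∎

In particular, two uncertain parameters suffice to make the edge bound sharp in order.

### 5.4 Optimality of the tuning exponent

The reduction uses two published theorems.

- **Linear equations** (Guruswami and Raghavendra, 2009). For every fixed $\eta_0>0$, satisfiability reduces in polynomial time to systems of integer linear equations with the following gap. A satisfiable formula gives a system in which some point satisfies at least a fraction $1-\eta_0$ of the equations. An unsatisfiable formula gives one in which no real point satisfies more than a fraction $1/8$.
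- **Extractors of linear degree** (Zuckerman, 2007). For every fixed $\alpha\in(0,1)$ and all large $r$, there is a polynomial-time map $\operatorname{Ext}:\{0,1\}^r\times\{1,\dots,T\}\to\{0,1\}^{r'}$, with $T\le c_\alpha r$ and $r'\ge\alpha r/2$, that has the following property. If $x$ is uniform on a set of at least $2^{\alpha r}$ strings and the seed $y$ is independent and uniform, then $\operatorname{Ext}(x,y)$ is within total variation distance $1/4$ of uniform.

**Lemma 4 (Gap amplification).** *Fix $\beta_0\in(0,1)$. From two Boolean formulas one can compute in polynomial time two lists and a tolerance $\eta$ as in Section 5.1, with $M$ larger than any prescribed constant, such that for $l=1,2$:*

1. *if formula $l$ is satisfiable, then $\max_\Theta\nu_l(\theta,0)\ge M^{1-\beta_0}$;*
2. *otherwise, $\max_\Theta\nu_l(\theta,\eta)\le M^{\beta_0}$.*

*Proof.* Put $\alpha=\beta_0/4$. Call a set of seeds *large* if it has at least $(1-2\eta_0)T$ elements. Since $T\le c_\alpha r$, a sufficiently small constant $\eta_0\le1/8$ ensures that there are at most $2^{\alpha r}$ large sets.

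Apply the first theorem with this $\eta_0$ to both formulas. By repeating equations uniformly and adding unused variables, assume that both systems have the same variables and the same large number $m$ of equations. Set $r=\lceil(2/\alpha)\log_2m\rceil$, so that $m^2\le2^{\alpha r}$ and $m\le2^{r'}$.

Consider either system, written as $h_j(\theta)=0$ for $0\le j<m$. For $0\le w<m$, put $j(x,w,y)=(\operatorname{Ext}(x,y)+w)\bmod m$. Enumerate by $i=1,\dots,M$ the triples $(x,w,\mathcal Y)$ with $\mathcal Y$ large. Define
$$
I_i=\{j(x,w,y):y\in\mathcal Y\},\qquad f_i=\sum_{j\in I_i}m^{3ij}h_j .
$$
The number $M$ is the same for both systems and satisfies $2^r\le M\le2^{(1+2\alpha)r}$. The construction has polynomial bit length.

Suppose that $\theta$ satisfies a fraction $1-\eta_0$ of the equations. For each $y$, the index $j(x,w,y)$ is uniform when $(x,w)$ is uniform. By Markov's inequality, at least half of the pairs $(x,w)$ have a large set of seeds leading only to satisfied equations. Hence at least $2^r\ge M^{1-\beta_0}$ of the $f_i$ vanish at $\theta$.

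Now suppose that a real point $\theta$ satisfies at most $m/8$ equations. For fixed $w$, at most a quarter of the extractor outputs lead to satisfied equations, because each residue has at most $2\cdot2^{r'}/m$ preimages. By the extractor property, fewer than $2^{\alpha r}$ strings $x$ have a large set of seeds leading only to satisfied equations. Thus at most $m2^{2\alpha r}$ indices $i$ have $h_j(\theta)=0$ for all $j\in I_i$.

For any other $i$ with $f_i(\theta)=0$, the two largest terms of the sum are nonzero and differ in modulus by a factor at most $m$. If their indices are $j\ne j'$, then
$$
m^{-1}\le m^{3i(j-j')}\,|h_j(\theta)/h_{j'}(\theta)|\le m .
$$
Each pair $(j,j')$ permits at most one $i$. In total, at most $m2^{2\alpha r}+m^2\le2^{4\alpha r}\le M^{\beta_0}$ of the $f_i$ vanish at $\theta$.

By Cramer's rule, every consistent subsystem of the equations $f_i=0$ has a solution whose bit length obeys a common polynomial bound. Rescale the variables so that these solutions lie in $\Theta$, and normalize so that $|f_i|\le1$ there. Likewise, every inconsistent subsystem has an identity $\sum_i\lambda_if_i\equiv1$ whose multipliers obey a common polynomial bound on bit length. Choose $\eta\le1$, of polynomial bit length, below the reciprocal of the resulting bound on $\sum_i|\lambda_i|$. Functions that are simultaneously at most $\eta$ in modulus then have a common real zero. This proves statement 2. ∎

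**Theorem 5 (Approximation threshold).** *Fix $q\in\{1,2,\infty\}$ and $0<\epsilon<\kappa$. Consider DOBs with the fixed data (6) that satisfy Assumption 1, $1\in\mathcal R_{\rm stab}$, and $J_q^\star>0$. The plant family and the weight are the input. Unless* P = NP, *no polynomial-time algorithm performs either of the following tasks on all such instances:*

1. *approximating $J_q^\star$, or $J_q(1)$, within a factor $n^{\kappa-\epsilon}$;*
2. *returning a real algebraic $\tau\in\mathcal R_{\rm stab}$ with $J_q(\tau)\le n^{\kappa-\epsilon}J_q^\star$.*

Here an approximation within a factor $\lambda$ is a number between the true value and $\lambda$ times that value.

*Proof.* Apply Lemma 4 with $\beta_0=\epsilon/4$, and construct the DOB of Section 5.1. By Proposition 3:

- if formula $l$ is unsatisfiable, then $J_q^\star\le J_q(l/2)\le M^{\beta_0\kappa}+O(1)$;
- if $\tau\in\mathcal R_{\rm stab}$ and formula $l(\tau)$ is satisfiable, then $J_q(\tau)\ge cM^{(1-\beta_0)\kappa}-O(1)$.

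Since $n=12M+10$, the second bound exceeds $n^{\kappa-\epsilon}$ times the first for large $M$. When the two formulas are equal, task 1 therefore decides satisfiability.

For task 2, use the self-reduction argument of Selman (1979). Given a formula, form the two formulas obtained by fixing its first variable, and let the algorithm return $\tau$ for this pair. If exactly one is satisfiable, the bounds force formula $l(\tau)$ to be the unsatisfiable one. Hence formula $3-l(\tau)$ is satisfiable whenever the original formula is. Repeating this step fixes every variable. Checking the resulting assignment decides satisfiability in polynomial time. ∎

## 6. Discussion

### 6.1 Consequences for DOB design

The edge reduction used by Kim and Chen (2026) holds because the scalar $H_\infty$ norm examines one conjugate pair of frequencies at a time. Theorem 1 shows that this mechanism, together with its real-point variants, accounts for every edge theorem among the criteria considered here. Time-domain norms add contributions from many frequencies, and these contributions can align at an interior parameter value.

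Nevertheless, $H_\infty$ tuning is optimal in a precise sense for peak-to-peak recovery: unless P = NP, no polynomial-time method has a better worst-case exponent. For energy and peak recovery, $K_2$ and $K_\infty$ play the same role.

### 6.2 Scope

The lower bounds use coupled affine uncertainty, a weight of growing order, and modes whose damping may be exponentially small. They do not exclude better guarantees for independent interval coefficients, a fixed weight, or a prescribed stability margin. The dependence of $\varrho_q(n,d)$ on a growing face dimension $d$ is determined here only for $q=2$. Theorem 3 is a bit-complexity statement and makes no claim about the practical speed of quantifier elimination.

## 7. Conclusion

A convex Lipschitz criterion reduces to $d$-dimensional faces under affine uncertainty exactly when it is generated by functionals of order at most $d+1$. For scalar families of order $n$, edge tests for the peak-to-peak gain, the $H_2$ norm, and the impulse-response peak lose factors of exact order $n$, $\sqrt n$, and $n$ in the worst case. Unless P = NP, the same exponents are the polynomial-time approximation thresholds for selecting the $Q$-filter time constant of a SISO DOB.
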